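# The Price of an Unknown Label Budget in Selective Sampling for Best-arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective sampling for best-arm identification, a learner watches an IID stream of measurements and pays for the labels of some of them, in order to find the best of $n$ arms with confidence $1-\delta$. Camilleri, Xiong, Fazel, Jain and Jamieson (2021) identified an oracle curve relating stopping time to labels. They attained it up to a factor $\log(1/\Delta)$ in each coordinate and a union bound over arms, where $\Delta$ is the smallest gap. We show that the curve itself is unattainable. The full product $\log(1/\Delta)\log(n/\delta)$ in their stopping time is necessary, even for learners that may exceed the oracle's label count by an arbitrarily large factor. More precisely, if that factor is $K$ and the oracle's label complexity is at most $M$, the optimal worst-case delay is a factor $\Theta(\min\{\log(1/\Delta),\,1+\log M/\log K\})$. Thus $\log(1/\Delta)$ can be removed from the labels but not from the time. The delay disappears if the learner is told one number, the oracle's label budget. We also prove a tight trade-off for agnostic binary classification.

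## 1 Introduction

We study *selective sampling for best-arm identification*, introduced by Camilleri et al. [1]. Measurements $x_1,x_2,\dots\in\mathbb R^d$ arrive IID from a distribution $\nu$. The learner either buys a noisy observation of $\langle x_s,\theta\rangle$ or lets $x_s$ pass for good. It must eventually name the arm $z\in\mathcal Z$ that maximizes $\langle z,\theta\rangle$. Its two costs are the number $\mathcal U$ of points seen and the number $\mathcal L$ of labels bought.

An oracle that knows $\theta$, and only has to certify the answer, can trade these costs along a curve. The authors of [1] prove that no learner beats this curve, and they give an algorithm that comes within logarithmic factors of any prescribed point on it. Their algorithm runs $\log(1/\Delta)$ rounds, each as long as the entire run of a learner that labels everything. This is unlike the usual elimination schedules, whose round lengths form a geometric series. We ask whether the repeated waiting is necessary, and show that it is.

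For intuition, consider an astronomer who measures a physical effect by following up transient events. Bright events are informative but rare. Faint events are common, but many are needed. A large effect can be detected within a year from bright events alone. A smaller effect can also be detected within a year, but only by following up the faint events too. To avoid wasting telescope time on a large effect, she must ignore faint events until a large effect has been ruled out. That takes a year, and the ignored events are then gone. The same dilemma recurs at the next scale.

Our contributions are the following.

- We prove that the stopping time in [1] is optimal up to a constant in the worst case, however large a label overhead is allowed (Theorem 1). The factor $\log(1/\Delta)$ is needed even for two arms on the real line (Proposition 1).
- We determine the trade-off between delay and label overhead up to universal constants (Theorems 1 and 2). In particular, constant label overhead is possible at the stopping time of [1].
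- We identify the cause of the delay. A learner that is given the oracle's label budget needs no factor $\log(1/\Delta)$ in either cost (Theorem 3).
- We show that the delay persists in agnostic classification without covariate shift. For excess risk $\epsilon$ it is $\Theta(\log(1/\epsilon)/\log K)$ (Theorem 4).

### 1.1 Related Work

**Selective Sampling and Unlabeled Data.** The closest work is [1]. Its lower bound applies the change-of-measure argument of [2] at one parameter, so it does not account for the cost of learning which design to use. We know of no earlier lower bound that recovers the factor $\log(1/\Delta)$ in this model.

Sabato and Hess [3] separate streams from pools in realizable classification. They give a class of $2^q$ hypotheses for which a stream learner, held to the pool learner's $q$ labels, needs $\Omega(q/\log q)$ times as many unlabeled points. That factor is below the logarithm of the class size. Our delay multiplies this logarithm, persists under any label overhead, and is matched by a general upper bound. Cao [4] studies delay caused by label budgets in the different problem of risk monitoring.

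**Limited Adaptivity.** Tao, Zhang and Zhou [5] and Tuynman and Degenne [6] show that sample-efficient pure exploration needs roughly $\log(1/\Delta)/\log\log(1/\Delta)$ rounds, and that knowing the complexity in advance helps. We borrow their idea of a sequence of increasingly hard instances. Our learner, however, is fully adaptive, so there are no rounds to count. In addition, their bounds weaken as the sample overhead grows, whereas our factor $\log(1/\Delta)$ survives any overhead.

**Best-Arm Identification and Experimental Design.** The oracle design comes from [7, 8]. Chen et al. [9] use nearly disjoint sets to show that a logarithm of the number of answers can be necessary. Our use of a code is in that spirit, together with the classical link between dual distance and bounded independence [10].

Our matching algorithm builds on several known ideas: elimination [1, 8], guessing and then verifying [9, 11], and inverse-propensity estimates made robust by Catoni's function [12, 13]. Its guessing step is an instance of exploration by optimization [14, 15], analyzed in the manner of an information ratio [16].

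## 2 Selective Sampling with a Deadline

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be finite, with $\mathcal X$ spanning $\mathbb R^d$ and $2\le|\mathcal Z|\le n$. The learner knows these sets and a distribution $\nu$ with support $\mathcal X$. The unknown parameter lies in
$$\Theta=\{\theta:|\langle x,\theta\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
At each time $s=1,2,\dots$:

1. A point $x_s\sim\nu$ arrives, independently of the past.
2. The learner picks $Q_s\in\{0,1\}$. If $Q_s=1$, it receives a label $y_s$ with conditional mean $\langle x_s,\theta\rangle$ and conditional variance at most $1$.
3. The learner may stop and output an arm.

Bounded means and variances are also assumed in the upper bound analysis of [1]. Our lower bounds use $\mathcal N(0,1)$ noise, except in Section 3, where labels are $\pm1$.

Write $z_*$ for the best arm, and call $\langle z_*-z,\theta\rangle$ the *gap* of $z\ne z_*$. Throughout, $\delta\in(0,1/10]$, the letters $c,C$ denote positive universal constants, and
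$$\beta=\log(n/\delta).$$

### 2.1 Oracle design

Fix a time scale $t\ge1$, known to the learner. It selects a point on the oracle curve. For a query rule $P:\mathcal X\to[0,1]$, define
$$\Sigma_P=\mathbb E_\nu[P(X)XX^\top],\qquad \mathrm{cost}(P)=t\,\mathbb E_\nu[P(X)],\qquad \|v\|_P^2=\sup_u\{2\langle u,v\rangle-t\,u^\top\Sigma_Pu\}.$$
Thus $\|v\|_P^2=v^\top(t\Sigma_P)^\dagger v$ on the range of $\Sigma_P$, and it is infinite elsewhere. The *oracle label complexity* is
$$m(\theta)=\min\{\mathrm{cost}(P):\ \|z_*-z\|_P\le\langle z_*-z,\theta\rangle\text{ for all }z\in\mathcal Z\}.\tag{1}$$
A rule that is feasible in (1) is said to *certify* $\theta$. In the notation of [1],
$$\rho(\lambda)=\max_{z\ne z_*}\frac{\|z_*-z\|^2_{\mathbb E_\lambda[XX^\top]^{-1}}}{\langle z_*-z,\theta\rangle^2},\qquad m(\theta)=\min\{\rho(\lambda):\|\lambda/\nu\|_\infty\,\rho(\lambda)\le t\},$$
by their Proposition 2. In particular, $m(\theta)$ is finite exactly when $t\ge\rho(\nu)$.

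Up to constants, Theorem 1 of [1] says that expected time $t\log(1/\delta)$ requires $m(\theta)\log(1/\delta)$ expected labels. Suppose the gaps lie in $[\Delta,1]$ and $n\ge\log(1/\Delta)$. Then their Theorem 2, with their parameter $\tau$ of order $t\beta$, gives with probability $1-\delta$
$$\mathcal U\le C\,t\beta\log(4/\Delta),\qquad \mathcal L\le C\,m(\theta)\beta\log(4/\Delta).\tag{2}$$
The following definition captures guarantees of this form.

**Definition 1.** An algorithm is *$(T,K)$-competitive* on $\mathcal S\subset\Theta$ if it never sees more than $T$ points and, for each $\theta\in\mathcal S$, with probability at least $1-\delta$ it outputs $z_*$ using at most $K\,m(\theta)\beta$ labels.

A high-probability time bound such as (2) becomes a deadline by truncation. Note that the definition asks nothing of the algorithm outside $\mathcal S$.

### 2.2 Main results

Let $\mathcal S(\Delta,M)$ be the set of $\theta\in\Theta$ with all gaps in $[\Delta,1]$ and $m(\theta)\le M$. Define
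$$r(\Delta,M,K)=\min\Big\{\log\frac1\Delta,\ 1+\frac{\log M}{\log K}\Big\}.$$

**Theorem 1 (Lower bound).** *Let $K\ge2$, $\Delta\le2^{-8}$, $t\ge M\ge2^{32}$ and $n\ge\log_2^2(1/\Delta)$. There exist $\mathcal X,\mathcal Z,\nu$ with $|\mathcal Z|\le n$ such that every $(T,K)$-competitive algorithm on $\mathcal S(\Delta,M)$ has*
$$T\ge c\,t\beta\,r(\Delta,M,K).$$

For any $K$, taking $M$ large gives $T\ge c\,t\log(n/\delta)\log(1/\Delta)$, which is the time bound in (2). At the other end, a deadline of $O(t\beta)$ forces $K\ge M^{\Omega(1)}$ once $\Delta$ is small. So a learner that is as fast as passive sampling must be polynomially worse than the oracle in labels. The proof is in Appendix A, and Section 4 presents its simplest case.

The bound is tight.

**Theorem 2 (Upper bound).** *Let $K\ge2^{15}$, $\Delta\le1/2$, $M\ge1$ and $n\ge\log_2^2(1/\Delta)$. For every $\mathcal X,\mathcal Z,\nu$ there is a $(T,K)$-competitive algorithm on $\mathcal S(\Delta,M)$ with*
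$$T\le C\,t\beta\,r(\Delta,M,K).$$

With constant $K$, this keeps the time bound in (2) and removes $\log(1/\Delta)$ from the label bound. The algorithm uses $\Delta$ and $M$ only to truncate at the deadline. It rests on the following subroutine, which shows that the delay comes from not knowing $m(\theta)$.

**Theorem 3 (Known budget).** *For $b\ge1$, the procedure $\mathrm{Identify}(b,\delta)$ sees at most $725\,t\beta$ points and returns an arm or "fail". For every $\theta\in\Theta$, with probability at least $1-5\delta$:*

- *it requests at most $1500\,b\beta$ labels;*
- *it does not return a suboptimal arm;*
- *it returns $z_*$ if $m(\theta)\le b$.*

### 2.3 Selective Sampling Algorithm

Suppose a point $x$ is queried with probability $P(x)$. For $\|v\|_P<\infty$, define
$$Y_P(v)=Q\,y\,v^\top\Sigma_P^\dagger x,\qquad \psi(u)=\mathrm{sign}(u)\log(1+|u|+u^2/2).$$
Since $\mathbb E[y^2\mid x]\le2$ and $(1+u+u^2/2)(1-u+u^2/2)\ge1$, we have
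$$\mathbb E\,Y_P(v)=\langle v,\theta\rangle,\qquad \mathbb E\,Y_P(v)^2\le2t\|v\|_P^2,\qquad e^{\pm\psi(u)}\le1\pm u+u^2/2.\tag{3}$$

Algorithm 1 searches for the budget while eliminating arms. Each process supplies one term of the minimum in $r$. The budget grows geometrically and always covers the cost of elimination, so the last round dominates the label count.

> **Algorithm 1.** Set $\Gamma=K/2^{14}$, $b_0=1/\Gamma$ and $\mathcal Z_1=\mathcal Z$. For $\ell=1,2,\dots$, with $\epsilon_\ell=2^{1-\ell}$, $\delta_\ell=\delta/(16\ell^2)$ and $\beta_\ell=\log(n/\delta_\ell)$:
>
> 1. Let $P_\ell$ be a cheapest rule with $\|z-z'\|_{P_\ell}\le2\epsilon_\ell$ for all $z,z'\in\mathcal Z_\ell$. If there is none, stop with any arm.
> 2. Set $b_\ell=\max\{\mathrm{cost}(P_\ell),\Gamma b_{\ell-1}\}$ and run $\mathrm{Identify}(b_\ell,\delta_\ell)$. If it returns an arm, output that arm.
> 3. Apply $P_\ell$ to $N=\lceil256t\beta_\ell\rceil$ new points. With $\eta=1/(32t\epsilon_\ell)$, let $\widehat W(v)$ be the average of $\psi(\eta Y_{P_\ell}(v))/\eta$ over these points.
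> 4. Set $\mathcal Z_{\ell+1}=\{z\in\mathcal Z_\ell:\widehat W(z'-z)\le\epsilon_\ell/4\text{ for all }z'\in\mathcal Z_\ell\}$. If one arm remains, output it. If none remains, stop with any arm.

### 2.4 Implementation of Identify

Let $F_z$ be the set of $\theta\in\Theta$ with best arm $z$ and $m(\theta)\le b$. Let $\mathcal Z^\circ=\{z:F_z\ne\emptyset\}$. Before each point arrives, the procedure solves one of two convex feasibility problems.

**Guessing.** Given a distribution $p$ with full support on $\mathcal Z^\circ$, find $P$ and $(a_z,v_z,\kappa_z)_{z\in\mathcal Z^\circ}$, with $v_z\in\mathbb R^d$, such that
$$\mathrm{cost}(P)\le b,\quad \sum_zp_za_z=0,\quad\sum_zp_zv_z=0,\quad a_z^2+2t\|v_z\|_P^2\le\kappa_z\le1,\tag{4}$$
$$a_z+\langle v_z,\theta\rangle-\kappa_z-\sum_{z'}p_{z'}\kappa_{z'}\ge\frac{1-p_z}{160t}\quad\text{for all }z\in\mathcal Z^\circ,\ \theta\in F_z.\tag{5}$$

**Verifying.** Given $\hat z\in\mathcal Z^\circ$ and a distribution $q$ on $\mathcal Z\setminus\{\hat z\}$, find $P$ and $(\eta_z,\kappa_z)_{z\ne\hat z}$ such that
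$$\mathrm{cost}(P)\le b,\qquad\eta_z\ge0,\qquad t\|\eta_z(\hat z-z)\|_P^2\le\kappa_z\le\tfrac12,\tag{6}$$
$$\sum_zq_z\big(\eta_z\langle\hat z-z,\theta\rangle-3\kappa_z\big)\ge\frac1{12t}\quad\text{for all }\theta\in F_{\hat z}.\tag{7}$$

Appendix C shows that both problems are always feasible.

> **Algorithm 2: $\mathrm{Identify}(b,\delta)$.** If $\mathcal Z^\circ=\emptyset$, return "fail".
>
> 1. Set $w_z=1$ for $z\in\mathcal Z^\circ$. Repeat $\lceil700t\beta\rceil$ times: solve (4)–(5) for $p\propto w$, apply $P$ to one point, and multiply each $w_z$ by $\exp\psi(a_z+Y_P(v_z))$.
> 2. Let $\hat z$ maximize the sum of $p_z$ over these steps.
> 3. Set $S_z=0$ for $z\ne\hat z$. Repeat $\lceil24t\beta\rceil$ times: solve (6)–(7) for $q_z\propto e^{-S_z}$, apply $P$ to one point, and add $\psi(Y_P(\eta_z(\hat z-z)))-\kappa_z$ to each $S_z$.
> 4. Return $\hat z$ if every $S_z\ge\log(1/\delta)$. Otherwise return "fail".

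## 3 Selective Sampling for Binary Classification

Let $\mathcal H$ be a class of at most $n$ classifiers on a finite domain, with labels in $\{\pm1\}$. Risk is measured under the stream distribution $\nu$. Following [1, Section 3], represent the point $x$ by the basis vector $e_x$, and put
$$\theta_x=\mathbb E[y\mid x],\qquad z^{(h)}_x=\nu(x)\mathbf 1\{h(x)=1\}.$$
Gaps are then excess risks. Let $\mathcal S_\epsilon$ be the set of $\theta$ for which $\rho(\nu)\le t$ and every classifier but the best has excess risk above $\epsilon$. On this set, finding an $\epsilon$-good classifier is the same as finding the best one.

**Theorem 4.** *There is a universal $C_0\ge4$ such that the following hold whenever $K\ge2^{15}$, $\epsilon\le K^{-C_0}$ and $n\ge1/\epsilon$.*

- *For some $\mathcal H,\nu,t$, every $(T,K)$-competitive algorithm on $\mathcal S_\epsilon$ has $T\ge c\,t\beta\log(1/\epsilon)/\log K$.*
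- *For all $\mathcal H,\nu,t$, some $(T,K)$-competitive algorithm on $\mathcal S_\epsilon$ has $T\le C\,t\beta\log(1/\epsilon)/\log K$.*

Theorem 3 of [1] has $K=O(\log(1/\epsilon))$ and $T=O(t\beta\log(1/\epsilon))$. Its unlabeled sample complexity is therefore optimal up to a factor $\log\log(1/\epsilon)$. A learner that always finishes within $O(t\beta)$ points must have label overhead $\epsilon^{-\Omega(1)}$. The proof is in Appendix D.

## 4 A Two-Arm Example

All our lower bounds use the same accounting step. Suppose that, for each scale $\ell$, the learner must collect a fixed amount of information about that scale within its first $L_\ell$ labels. Weakly informative points cannot supply it, because too few labels are available. Strongly informative points can, but they arrive slowly.

**Lemma 1.** *Run an algorithm that sees at most $T$ points, with $\theta$ drawn from some prior. Let $x^{(1)},\dots,x^{(\mathcal L)}$ be the points it labels, in order. Let $0<L_1\le\dots\le L_k$, let $\iota_1,\dots,\iota_k:\mathcal X\to[0,\infty)$, and put $f_i=\sum_{\ell\ge i}\iota_\ell$. Suppose that $\beta_0,B>0$ satisfy, for all $\ell,i\in[k]$,*
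$$\mathbb E\sum_{j\le\min\{\mathcal L,L_\ell\}}\iota_\ell(x^{(j)})\ge\beta_0,\tag{8}$$
$$\mathbb E_\nu\Big[f_i(X)\,\mathbf 1\Big\{f_i(X)>\frac{\beta_0}{2L_i}\Big\}\Big]\le\frac Bt.\tag{9}$$
*Then $T\ge tk\beta_0/(2B)$.*

*Proof.* For $j\le L_k$, define the *stage* of the $j$th label as $i(j)=\min\{i:j\le L_i\}$. Summing (8) over $\ell$ gives
$$k\beta_0\le\mathbb E\sum_{j\le\min\{\mathcal L,L_k\}}f_{i(j)}(x^{(j)}).$$
Call a term of stage $i$ *light* if it is at most $\beta_0/(2L_i)$, and *heavy* otherwise. Stage $i$ has at most $L_i$ labels, so the light terms total at most $k\beta_0/2$.

At any time, the stage of the next label is determined by the past, and the arriving point is independent of the past. By (9), each time step therefore contributes at most $B/t$ to the expected sum of heavy terms. Hence $k\beta_0/2\le BT/t$. ∎

We also use the standard change of measure [2, Lemma 1]. Suppose a test with boundedly many adaptive queries accepts with probability at most $\delta$ under one parameter and at least $1-\delta$ under another. Then, under the first parameter, the expected sum of the per-label KL divergences is at least
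$$\mathrm{kl}(\delta,1-\delta)=(1-2\delta)\log\tfrac{1-\delta}{\delta}\ge\tfrac12\log\tfrac1\delta.\tag{10}$$

**Proposition 1.** *Let $k\ge1$, and let $F:(0,\infty)\to[1,\infty)$ be any nondecreasing function. Take $d=1$, $\mathcal Z=\{0,1\}$ and $\mathcal S=\{2^{-1},\dots,2^{-k},-2^{-k}\}$. There exist $\nu$ on $[0,1]$ and $t$, with $\rho(\nu)\le t$ throughout $\mathcal S$, such that the following holds. Suppose an algorithm sees at most $T$ points and, for each $\theta\in\mathcal S$, with probability at least $1-\delta$ outputs $z_*$ using at most $F(m(\theta))$ labels. Then*
$$T\ge\tfrac1{16}\,t\,k\log(1/\delta).$$

*Proof.* Set $\beta_0=\frac14\log(1/\delta)$ and $\gamma_1=1$. Define recursively
$$m_a=4^a/\gamma_a^2,\qquad L_a=F(m_a),\qquad\gamma_{a+1}^2=\min\{\gamma_a^2/2,\ \beta_0/(2L_a)\}.$$
Let $t=\sum_{a\le k}m_a$ and $\nu(\gamma_a)=m_a/t$ for $a\in[k]$. The rule that queries only $\gamma_\ell$ has $t\Sigma_P=4^\ell$. It therefore certifies $\pm2^{-\ell}$, at cost $m_\ell$.

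Fix $\ell$. Run the algorithm, halting it if it is about to exceed $L_\ell$ labels, and accept if it outputs $1$. This test accepts with probability at least $1-\delta$ under $\theta=2^{-\ell}$, and at most $\delta$ under $\theta=-2^{-k}$. A label at $x$ has divergence at most $2\cdot4^{-\ell}x^2$. By (10), condition (8) holds under $\theta=-2^{-k}$ with $\iota_\ell(x)=4^{-\ell}x^2$.

Now $f_i(x)\le\frac43 4^{-i}x^2\le x^2$, so $f_i(\gamma_a)\le\beta_0/(2L_i)$ for $a>i$. The left side of (9) is thus at most $\frac4{3t}\sum_{a\le i}4^{a-i}\le2/t$. Apply Lemma 1 with $B=2$. ∎

The obstruction also applies to expected costs. Suppose an algorithm errs with probability at most $1/30$ and has $\mathbb E\,\mathcal U\le T$ and $\mathbb E\,\mathcal L\le F(m(\theta))$ on $\mathcal S$. By Markov's inequality, its truncation meets the hypothesis with $30T$, $30F$ and $\delta=1/10$. On the stream built for $30F$ we get $T\ge c\,tk$. So at fixed confidence, the lower bound of [1] cannot be attained up to constants, even with two arms.

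## 5 Conclusion

The two factors $\log(1/\Delta)$ in the guarantee of [1] behave differently. The one in the label complexity can be removed. The one in the stopping time is the cost of discovering the label budget from a stream that cannot be replayed, and it multiplies the union bound over arms.

Our characterization is worst-case over $(\mathcal X,\mathcal Z,\nu)$, and we have not determined the delay for each individual stream. The upper bounds assume that $\nu$ is known and has finite support. They solve a convex program at every step, and we make no claim of practical efficiency. No constants have been optimized.

## A Selective Sampling Lower Bound

To replace $\log(1/\delta)$ by $\beta$, we hide a codeword at each scale. A *test* for an unknown $\sigma\in\{\pm1\}^D$ is a randomized procedure that makes boundedly many adaptive queries and then accepts or rejects. A query is a pair $(i,\gamma)$ with $i\in[D]$ and $|\gamma|\le1/2$. It returns a label of mean $\gamma\sigma_i$. The labels are either unit-variance Gaussian or $\pm1$-valued. The *energy* $J$ of the test is the sum of $\gamma^2$ over its queries.

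**Lemma 2.** *Let $c_0=2^{-23}$. For all $n\ge2$ and $\delta\le1/10$ there exist $D\ge1$, a nonempty $\mathcal C\subset\{\pm1\}^D$ with $|\mathcal C|\le\sqrt n$, and a distribution $\mu_0$ on $\{\pm1\}^D\setminus\mathcal C$ with the following properties. Write $\mu_1$ for the uniform distribution on $\mathcal C$.*

1. *If $v\in\mathcal C$, $\sigma\in\mathcal C\cup\operatorname{supp}\mu_0$ and $\sigma\ne v$, then $\langle v,\sigma\rangle\le7D/8$.*
2. *If a test accepts with probability at most $\delta$ under $\mu_0$ and at least $1-\delta$ under $\mu_1$, then $\mathbb E_{\mu_0}J\ge c_0\beta$.*

The proof is in Section A.2.

### A.1 Proof of Theorem 1

Take $D,\mathcal C,\mu_0,\mu_1$ from Lemma 2. Set $A=2^{12}$, $R=2^{15}K/c_0$, $\beta_0=c_0\beta$, and
$$k=\min\Big\{\lfloor\log_2(1/\Delta)\rfloor-4,\ 1+\Big\lfloor\frac{\log(2^{-16}M)}{\log R}\Big\rfloor\Big\}.$$
Since $\log R\le C\log K$, the assumptions give $k\ge1$ and $k\ge c\,r(\Delta,M,K)$. In this appendix, $\epsilon_j=2^{-j}$.

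**Parameters and arms.** The basis vectors are $e_{j,i}$, for blocks $j\in[k]$ and $0\le i\le D$. Given sign vectors $\sigma_1,\dots,\sigma_k\in\{\pm1\}^D$, define
$$\theta_{j,0}=\epsilon_j,\qquad\theta_{j,i}=\epsilon_j\sigma_{j,i}\quad(i\ge1).$$
Under the *null prior*, the $\sigma_j$ are independent with law $\mu_0$. The *$\ell$th planted prior* is the same, except that $\sigma_\ell\sim\mu_1$. The arms are $0$ and
$$z_{j,v}=\frac1D\sum_{i=1}^Dv_ie_{j,i}-\frac{15}{16}e_{j,0},\qquad j\in[k],\ v\in\mathcal C.$$
Since $k+1\le\sqrt n$, there are at most $1+k\sqrt n\le n$ arms. By Lemma 2, on the support of all these priors,
$$\langle z_{j,v},\theta\rangle=\frac{\epsilon_j}{16}\ \text{ if }\sigma_j=v,\qquad\langle z_{j,v},\theta\rangle\in\Big[-\frac{31\epsilon_j}{16},-\frac{\epsilon_j}{16}\Big]\ \text{ otherwise}.\tag{11}$$
The best arm is therefore $0$ under the null prior and $z_{\ell,\sigma_\ell}$ under the $\ell$th planted prior. All gaps lie in $[2^{-k-4},1]\subset[\Delta,1]$.

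**The stream.** Block $j$ can be measured in tiers $a=1,\dots,j$. Higher tiers are weaker and more frequent. Define
$$\gamma_{j,a}^2=\tfrac14\,2^{a-j}R^{1-a},\qquad\mathcal X_{j,a}=\{(\gamma_{j,a}/\epsilon_j)\,e_{j,i}:0\le i\le D\},$$
$$\nu(\mathcal X_{j,a})=\frac{A\,4^{a-j}}{t\,\gamma_{j,a}^2}=\frac{4A\,2^{a-j}R^{a-1}}t.$$
Half of this mass goes to $i=0$, and the rest is spread evenly over $i\in[D]$.

Let $m_\ell=2^{16}R^{\ell-1}$. Summing two geometric series shows that the tiers $a\le\ell$ of all blocks have total mass at most $m_\ell/t$. Since $m_k\le M\le t$, the total mass is at most one. Any remainder goes to the point $0$.

**Oracle complexity.** Let $P_\ell$ query exactly the sets $\mathcal X_{j,\min\{j,\ell\}}$, $j\in[k]$. Its cost is at most $m_\ell$. The matrix $t\Sigma_{P_\ell}$ is diagonal. With $a=\min\{j,\ell\}$, its entries are $A4^a/2$ at $(j,0)$ and $A4^a/(2D)$ at $(j,i)$ for $i\ge1$. Hence $\|z_{j,v}\|_{P_\ell}^2\le4/(A4^a)$, that is,
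$$\|z_{j,v}\|_{P_\ell}\le\epsilon_{\min\{j,\ell\}}/32.\tag{12}$$

By (11) and (12), $P_k$ certifies every null parameter. Now consider a parameter planted at $\ell$. The arm $0$ has gap $\epsilon_\ell/16\ge\|z_*\|_{P_\ell}$. For every $z_{j,v}\ne z_*$,
$$\|z_*-z_{j,v}\|_{P_\ell}\le\frac{\epsilon_{\min\{j,\ell\}}}{16}\le\frac{\epsilon_\ell+\epsilon_j}{16}\le\langle z_*-z_{j,v},\theta\rangle.\tag{13}$$
So $P_\ell$ certifies this parameter, and $m(\theta)\le m_\ell$. In particular, all the priors are supported on $\mathcal S(\Delta,M)$.

**Each scale must be tested early.** Take a $(T,K)$-competitive algorithm and put $L_\ell=Km_\ell\beta$. Let $\iota_\ell=\gamma_{\ell,a}^2$ on each $\mathcal X_{\ell,a}$, and $\iota_\ell=0$ elsewhere.

We build a test for $\sigma_\ell$. It draws the other sign vectors from $\mu_0$, generates the stream, and runs the algorithm. A label request at $(\gamma_{\ell,a}/\epsilon_\ell)e_{\ell,i}$ with $i\ge1$ is answered by the query $(i,\gamma_{\ell,a})$. The test simulates all other labels itself. It halts and rejects if the algorithm is about to exceed $L_\ell$ labels. Otherwise it accepts exactly when the output is not $0$.

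By Definition 1, this test accepts with probability at least $1-\delta$ under $\mu_1$ and at most $\delta$ under $\mu_0$. Its energy is at most the sum in (8). Lemma 2 therefore gives (8) under the null prior, for every $\ell$.

**Informative points are rare.** On $\mathcal X_{j,a}$ we have $f_i=\gamma_{j,a}^2\mathbf 1\{j\ge i\}$. If $a>i$, then
$$L_i\gamma_{j,a}^2\le K\beta\,2^{16}R^{i-1}\cdot R^{-i}/4=\beta_0/2.$$
So only pairs with $a\le i\le j$ contribute to (9), and their contribution is at most
$$\frac At\sum_{a\le i\le j}4^{a-j}\le\frac{2A}t.$$
Lemma 1 gives $T\ge tk\beta_0/(4A)\ge c\,t\beta\,r(\Delta,M,K)$. ∎

### A.2 Proof of Lemma 2

**Case 1: $n\le\max\{1/\delta,2^{22}\}$.** Here $\beta\le8\log(1/\delta)$. Take $D=1$, $\mathcal C=\{+1\}$, and let $\mu_0$ be the point mass at $-1$. In both label models, the divergence between means $-\gamma$ and $\gamma$ is at most $3\gamma^2$. By (10), $\mathbb E_{\mu_0}J\ge\frac16\log(1/\delta)\ge\beta/48$.

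**Case 2: $n>\max\{1/\delta,2^{22}\}$.** Take $D=2\lfloor\frac12\log_2n\rfloor\ge22$, so that $\beta\le2D$.

*The code.* By the entropy bound, a Hamming ball of radius $D/16$ has at most $2^{0.34D}$ points. Choose a uniformly random subspace of $\mathbb F_2^D$ of dimension $D/2$. A given nonzero vector lies in it with probability at most $2^{-D/2}$, and the same holds for its dual. Since $2\cdot2^{-0.16D}<1$, there is a subspace such that both it and its dual have minimum distance above $D/16$.

Let $\mathcal C$ be this subspace in $\pm1$ notation, and view its dual $\mathcal C^\perp$ as a family of subsets of $[D]$. Let $U$ be the uniform distribution on $\{\pm1\}^D$. Let $\mu_0$ be $U$ conditioned on being at distance more than $D/16$ from $\mathcal C$. This event has probability at least $1-2^{-0.16D}\ge0.9$. Property 1 follows.

*Truncation.* Put $J_0=2^{-15}D/10$. Suppose that a test as in property 2 has $\mathbb E_{\mu_0}J<J_0/10$. Modify it to halt and accept in place of any query that would push its energy above $J_0$. By Markov's inequality, the modified test rejects with probability at least $0.8$ under $\mu_0$, and hence at least $0.72$ under $U$. Under $\mu_1$ it still rejects with probability at most $0.1$.

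*The posterior.* Let $\Pi$ be the transcript of the modified test, including its internal randomness. Each query involves one coordinate, so under $U$ the posterior of $\sigma$ given $\Pi$ is a product distribution. Let $\xi_i=\mathbb E_U[\sigma_i\mid\Pi]$.

Let $\mathbb P_\circ$ be the law of $\Pi$ when all labels have mean zero. In both models, the divergence from mean $\gamma$ to mean zero is at most $\gamma^2$. Pinsker's inequality and the chain rule give
$$\tfrac12\,\mathbb E_U\|\xi\|_2^2\le I(\sigma;\Pi)\le\mathbb E_{\sigma\sim U}\,\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_\circ)\le J_0.$$
Thus $\|\xi\|_2^2\le2^{-15}D$ with $U$-probability at least $0.8$. Let $E$ be the event that this inequality holds and the test rejects. Then $\mathbb P_U(E)\ge0.52$.

*The likelihood ratio.* The density of $\mu_1$ with respect to $U$ is $\sum_{S\in\mathcal C^\perp}\prod_{i\in S}\sigma_i$. Taking its posterior expectation,
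$$\frac{d\mathbb P_{\mu_1}}{d\mathbb P_U}(\Pi)=\sum_{S\in\mathcal C^\perp}\prod_{i\in S}\xi_i\ \ge\ 1-\sum_{w>D/16}\frac{\|\xi\|_1^w}{w!}.$$
On $E$ we have $\|\xi\|_1\le2^{-7.5}D$. For $w>D/16$, the $w$th term is then at most $(e\|\xi\|_1/w)^w\le4^{-w}$. So the ratio is at least $2/3$ on $E$, and $\mathbb P_{\mu_1}(E)>0.3$. This contradicts the bound $0.1$ on the rejection probability.

We conclude that $\mathbb E_{\mu_0}J\ge J_0/10\ge2^{-23}\beta$. ∎

## B Selective Sampling Upper Bounds

We use two elementary facts.

First, the definition of $\|\cdot\|_P$ gives
$$|\langle v,u\rangle|\le\sqrt t\,\|v\|_P\,\|u\|_{\Sigma_P}\qquad\text{whenever }\|v\|_P<\infty,\tag{14}$$
where $\|u\|_{\Sigma_P}^2=u^\top\Sigma_Pu$. Apply this to a certifying rule with $v=z_*-z$ and $u=\theta\in\Theta$. It yields $1\le t\|\theta\|_{\Sigma_P}^2\le\mathrm{cost}(P)$. Hence $m(\theta)\ge1$.

Second, suppose adaptively chosen rules of cost at most $b$ are applied to $N$ points. At each step, the conditional expectation of $e^{Q}$ is at most $e^{2b/t}$. By Markov's inequality, with probability at least $1-\delta$,
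$$\text{number of labels}\le2Nb/t+\log(1/\delta).\tag{15}$$

### B.1 Proof of Theorem 2

Fix $\theta\in\mathcal S(\Delta,M)$. We maintain the invariant that $z_*\in\mathcal Z_\ell$ and every gap in $\mathcal Z_\ell$ is at most $\epsilon_\ell$. It holds for $\ell=1$.

Assume it holds in round $\ell$. By the triangle inequality, any rule certifying $\theta$ is feasible in step 1. So $P_\ell$ exists and $\mathrm{cost}(P_\ell)\le m(\theta)$. For $z\in\mathcal Z_\ell$ and $v=z_*-z$, (3) gives
$$\mathbb E\exp\big(-\psi(\eta Y_{P_\ell}(v))\big)\le\exp\big(-\eta\langle v,\theta\rangle+4\eta^2t\epsilon_\ell^2\big).$$
By Markov's inequality and a union bound, with conditional probability at least $1-\delta_\ell$, all such $v$ satisfy
$$\widehat W(v)\ge\langle v,\theta\rangle-4\eta t\epsilon_\ell^2-\frac{\beta_\ell}{N\eta}\ge\langle v,\theta\rangle-\frac{\epsilon_\ell}4.$$
Since $\widehat W$ is odd, $z_*$ survives step 4. Every arm with gap above $\epsilon_\ell/2$ is removed. The invariant is thus preserved.

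In each round, we also require the event of Theorem 3, and the bound (15) for step 3, both with parameter $\delta_\ell$. The total failure probability is at most $\sum_\ell7\delta_\ell\le\delta$. Outside this failure event the output is $z_*$. Let $\ell^*$ be the last round. The invariant gives
$$\ell^*\le\log_2(1/\Delta)+1\le2\sqrt n,$$
so $\beta_\ell\le4\beta$ in every round.

Identify returns an arm as soon as $b_\ell\ge m(\theta)$, and $b_0<1\le m(\theta)$. Therefore $\Gamma^{\ell^*-2}\le b_{\ell^*-1}<m(\theta)$. It follows that
$$\ell^*\le2+\log M/\log\Gamma,\qquad b_{\ell^*}\le\Gamma m(\theta).$$
Since $\log\Gamma\ge\frac1{15}\log K$, we have $\ell^*\le C\,r(\Delta,M,K)$. Each round sees at most $982\,t\beta_\ell$ points, which gives the time bound.

Round $\ell$ requests at most $(1500+515)\,b_\ell\beta_\ell$ labels. Since $\Gamma\ge2$, we have $\sum_\ell b_\ell\le2b_{\ell^*}$. The total is therefore at most $16120\,\Gamma m(\theta)\beta\le K\,m(\theta)\beta$. Truncating at the time bound completes the proof. ∎

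### B.2 Proof of Theorem 3

The time bound follows from $t\beta\ge2$, and the label bound follows from (15). Write $\mathbb E_s$ for expectation given the history before step $s$, and use a superscript $+$ for updated values.

**Guessing.** Suppose $\theta\in F_{z_*}$. Let $u_z=a_z+Y_P(v_z)$, $W=\sum_zw_z$ and $\bar\kappa=\sum_zp_z\kappa_z$. By (3) and (4), we have $\sum_zp_zu_z=0$ and $\mathbb E_su_z^2/2\le\kappa_z$. Hence
$$\mathbb E_s\frac{W^+}W\le e^{\bar\kappa},\qquad\mathbb E_s\frac{w_{z_*}}{w_{z_*}^+}\le\exp\big(-a_{z_*}-\langle v_{z_*},\theta\rangle+\kappa_{z_*}\big).$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2\delta$, the final weights satisfy
$$\sum_s\big(a_{z_*}+\langle v_{z_*},\theta\rangle-\kappa_{z_*}\big)-\log\tfrac1\delta\ \le\ \log w_{z_*}\le\log W\ \le\ \log n+\sum_s\bar\kappa+\log\tfrac1\delta,$$
where each summand is evaluated at step $s$. By (5), this gives $\sum_s(1-p_{z_*})\le320\,t\beta$. That is less than half the number of steps, so the average of $p_{z_*}$ exceeds $1/2$ and $\hat z=z_*$.

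**A wrong guess is rejected.** Let $\theta\in\Theta$ be arbitrary, and suppose $\langle\hat z-z,\theta\rangle<0$ for some $z$. By (3) and (6),
$$\mathbb E_s\,e^{S_z^+-S_z}\le e^{-\kappa_z}(1+\kappa_z)\le1.$$
So the final $S_z$ is at least $\log(1/\delta)$ with probability at most $\delta$.

**A correct guess is accepted.** Suppose $\theta\in F_{\hat z}$, and let $\Phi=\sum_{z\ne\hat z}e^{-S_z}$. We have $\eta_z\langle\hat z-z,\theta\rangle\ge0$, and $e^\kappa(1+\kappa)\le1+3\kappa$ on $[0,1/2]$. So (3), (6) and (7) give
$$\mathbb E_s\frac{\Phi^+}\Phi\le\sum_zq_ze^{\kappa_z}\big(1-\eta_z\langle\hat z-z,\theta\rangle+\kappa_z\big)\le1-\frac1{12t}.$$
At the end, $\mathbb E\,\Phi\le ne^{-2\beta}\le\delta^2$. With probability at least $1-\delta$ we have $\Phi\le\delta$, and then every $S_z\ge\log(1/\delta)$.

Together with (15), the failure probabilities sum to at most $5\delta$. ∎

## C Analysis of the Optimization Problems

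**Lemma 3.** *Each $F_z$ is compact and convex. So are the sets defined by (4) and by (6).*

*Proof.* The function $(v,P)\mapsto\|v\|_P^2$ is a supremum of linear functions, so it is convex and lower semicontinuous. It is also at least $\|v\|_2^2/(t\max_x\|x\|_2^2)$. This proves the second claim.

For the first, let $v\ne0$. The inequality $\|v\|_P\le g$ holds exactly when $g>0$ and
$$t\,u^\top\Sigma_Pu\ge\langle u,v\rangle^2/g^2\quad\text{for all }u.$$
These constraints are convex in $(g,P)$. Hence the set of pairs $(\theta,P)$ with $\theta\in\Theta$, $\mathrm{cost}(P)\le b$, and $\|z-z'\|_P\le\langle z-z',\theta\rangle$ for all $z'\ne z$ is convex. It is closed by lower semicontinuity, and bounded because $\mathcal X$ spans $\mathbb R^d$. The set $F_z$ is its projection. ∎

### C.1 The guessing problem

**Proposition 2.** *Problem (4)–(5) is feasible.*

*Proof.* Let an adversary choose a distribution $q$ on $\mathcal Z^\circ$ and parameters $\theta_z\in F_z$. Its choices, written as $(q_z,q_z\theta_z)_z$, form a compact convex set by Lemma 3. The $q$-average of the slack in (5) is affine in each player's variables. By the minimax theorem, it suffices to find, for each choice of the adversary, a point of (4) with
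$$\sum_zq_z\big(a_z+\langle v_z,\theta_z\rangle\big)-\sum_z(p_z+q_z)\kappa_z\ge\frac{1-\langle p,q\rangle}{160t}.\tag{16}$$

*The response.* Define
$$\alpha_z=p_z+q_z,\qquad\omega=\sum_z\frac{p_zq_z}{\alpha_z}>0,\qquad g_z=\frac{q_z^2}{\alpha_z},\qquad G=\sum_zg_z,\qquad\chi=\sum_z\frac{(q_z-p_z)^2}{2\alpha_z}.$$
Direct expansion gives
$$G=1-\omega,\qquad\chi=1-2\omega=\sum_zq_z\Big(\frac{q_z}{\alpha_z}-\omega\Big),\qquad\sum_z\alpha_z\Big(\frac{q_z}{\alpha_z}-\omega\Big)^2=G\chi\le\chi.\tag{17}$$
Let $P_z$ be a rule of cost at most $b$ that certifies $\theta_z$. Set
$$P=\sum_z\frac{g_z}GP_z,\qquad\bar\theta=\frac1\omega\sum_z\frac{p_zq_z}{\alpha_z}\theta_z,\qquad\phi_z=\frac{q_z}{8\alpha_z}(\theta_z-\bar\theta),\qquad v_z=\Sigma_P\phi_z,$$
$$a_z=\frac18\Big(\frac{q_z}{\alpha_z}-\omega\Big)-\langle v_z,\bar\theta\rangle,\qquad\kappa_z=\frac1{32}\Big(\frac{q_z}{\alpha_z}-\omega\Big)^2+4\|\phi_z\|_{\Sigma_P}^2.$$

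We check (4). The rule $P$ is a mixture of rules of cost at most $b$. The choice of $\bar\theta$ gives $\sum_zp_z\phi_z=0$, and both centering conditions follow. Every $\theta\in\Theta$, including $\bar\theta$, has $\|\theta\|_{\Sigma_P}\le1$. So $|\langle v_z,\bar\theta\rangle|\le\|\phi_z\|_{\Sigma_P}\le1/4$. Since $t\|v_z\|_P^2=\|\phi_z\|_{\Sigma_P}^2$, we obtain $a_z^2+2t\|v_z\|_P^2\le\kappa_z\le1$.

Let $V=\sum_zg_z\|\theta_z-\bar\theta\|_{\Sigma_P}^2$. By (17), the left side of (16) is at least
$$\frac{\chi+V}8-\frac\chi{32}-\frac V{16}\ge\frac{\chi+V}{16}.\tag{18}$$

*Exchanging certificates.* Fix $z\ne z'$ and put $v=z-z'$, $\lambda=\|v\|_{P_z}$ and $\lambda'=\|v\|_{P_{z'}}$. Certification gives $0<\lambda\le\langle v,\theta_z\rangle$ and $0<\lambda'\le-\langle v,\theta_{z'}\rangle$. We apply (14) to each parameter using the *other* parameter's rule:
$$\lambda+\lambda'\le\langle v,\theta_z-\bar\theta\rangle-\langle v,\theta_{z'}-\bar\theta\rangle\le\sqrt t\,\Big(\lambda'\|\theta_z-\bar\theta\|_{\Sigma_{P_{z'}}}+\lambda\|\theta_{z'}-\bar\theta\|_{\Sigma_{P_z}}\Big).$$
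One of the last two norms must be at least $t^{-1/2}$. Therefore
$$\|\theta_z-\bar\theta\|^2_{\Sigma_{P_{z'}}}+\|\theta_{z'}-\bar\theta\|^2_{\Sigma_{P_z}}\ge1/t.$$
Multiply by $g_zg_{z'}$ and sum over ordered pairs $z\ne z'$. If $z_1$ maximizes $g_z$, this gives
$$2GV\ge\frac1t\sum_zg_z(G-g_z)\ge\frac Gt\sum_{z\ne z_1}g_z.$$

*Conclusion.* By Cauchy–Schwarz, $\alpha_z^2=(2q_z-(q_z-p_z))^2\le5\big(q_z^2+(q_z-p_z)^2\big)$. Using $t\ge1$,
$$\chi+V\ge\frac1{2t}\sum_{z\ne z_1}\frac{q_z^2+(q_z-p_z)^2}{\alpha_z}\ge\frac{2-p_{z_1}-q_{z_1}}{10t}\ge\frac{1-p_{z_1}q_{z_1}}{10t}\ge\frac{1-\langle p,q\rangle}{10t}.$$
With (18), this proves (16). ∎

### C.2 The verifying problem

**Proposition 3.** *Problem (6)–(7) is feasible.*

*Proof.* The left side of (7) is affine in $\theta$ and affine in $(\eta,\kappa)$. By Lemma 3 and the minimax theorem, it suffices to satisfy (7) for one $\theta\in F_{\hat z}$ at a time. Let $P$ certify $\theta$ at cost at most $b$, and set
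$$\eta_z=\frac1{6t\langle\hat z-z,\theta\rangle},\qquad\kappa_z=\frac1{36t}.$$
Then (6) holds, and each bracket in (7) equals $1/(12t)$. ∎

## D Classification

**Proof of Theorem 4, upper bound.** Let $\theta\in\mathcal S_\epsilon$, and let $h_*$ be the best classifier. In the present representation,
$$\rho(\nu)=\max_{h\ne h_*}\frac{\nu(h\ne h_*)}{\langle z^{(h_*)}-z^{(h)},\theta\rangle^2}\le\epsilon^{-2}.$$
The constant rule $P\equiv\rho(\nu)/t$ certifies $\theta$ at cost $\rho(\nu)$. Hence $\mathcal S_\epsilon\subset\mathcal S(\epsilon,\epsilon^{-2})$. Since $n\ge1/\epsilon\ge\log_2^2(1/\epsilon)$, Theorem 2 applies and gives the claim. ∎

**Proof of Theorem 4, lower bound.** Take $D,\mathcal C,\mu_0,\mu_1$ from Lemma 2. Set $A=2^{12}$, $\beta_0=c_0\beta$ and $R=\lceil18AK/c_0\rceil$. Let $k$ be the largest integer with $300R^{3k}\le\epsilon^{-1/2}$. For $C_0$ large enough, $k\ge1$ and $k\ge c\log(1/\epsilon)/\log K$. For $j\in[k]$, put
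$$t=36AR^{3k},\qquad\gamma_j=\tfrac12R^{j-k},\qquad p_j=\frac A{t\gamma_j^2},\qquad\epsilon_j=p_j\gamma_j=\frac{2AR^{k-j}}t.$$

*The domain.* Level $j$ consists of $R^{3j}$ blocks. Each block has its own sign vector $\sigma\in\{\pm1\}^D$ and contains:

- points $(i,u)$ for $i\in[D]$ and $u\in\{\pm1\}$, each with mass $p_j/D$ and label mean $u\gamma_j\sigma_i$;
- one offset point, with mass $p_j$ and label mean $-\frac{15}{16}\gamma_j$.

Level $j$ has mass $12AR^{2k+j}/t$, so all levels together have mass at most $2/3$. One further point, with label mean zero, carries the rest.

Under the null prior, all sign vectors are independent with law $\mu_0$. A planted prior changes the law in one block to $\mu_1$.

*The class.* $\mathcal H$ contains the constant classifier $-1$. For each block and each $v\in\mathcal C$, it also contains the classifier that predicts $+1$ exactly on that block's points $(i,v_i)$, $i\in[D]$, and its offset point. Thus
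$$|\mathcal H|\le1+2R^{3k}\sqrt n\le n.$$
The arm of such a classifier at level $j$ has value $\epsilon_j(\langle v,\sigma\rangle/D-15/16)$, so (11) holds block by block. Every gap is at least $\epsilon_k/16=R^{-3k}/288>\epsilon$.

*Oracle complexity.* Let $P_\ell=\min\{1,R^{2(\ell-j)}\}$ on level $j$, and $P_\ell=0$ on the extra point. A classifier at level $j$ predicts $+1$ on mass $2p_j$, and $p_j/t=\epsilon_j^2/A$. Its arm $z$ therefore satisfies
$$\|z\|_{P_\ell}^2=\frac{2p_j}{t\min\{1,R^{2(\ell-j)}\}}=\frac{2\,\epsilon_{\min\{j,\ell\}}^2}A.$$
So (12) and (13) hold here too. Consequently $P_k$ certifies the null parameters, and $P_\ell$ certifies those planted at level $\ell$. All these parameters lie in $\mathcal S_\epsilon$. Moreover,
$$\mathrm{cost}(P_\ell)=12AR^{2k+\ell}\sum_{j=1}^kR^{-|j-\ell|}\le36AR^{2k+\ell}=:m_\ell.$$

*The delay.* Take a $(T,K)$-competitive algorithm and put $L_\ell=Km_\ell\beta$. For each block at level $\ell$, form the test of Section A.1, answering a request at $(i,u)$ by the query $(i,u\gamma_\ell)$. By Lemma 2, under the null prior, the expected number of the first $L_\ell$ labels that fall in this block is at least $\beta_0/\gamma_\ell^2$.

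Averaging over the $R^{3\ell}$ blocks gives (8), with $\iota_\ell$ equal to $\gamma_\ell^2R^{-3\ell}=\frac14R^{-2k-\ell}$ on level $\ell$ and zero elsewhere.

On levels $j>i$ we have $L_if_i\le9AK\beta/R\le\beta_0/2$. On levels $j<i$ and on the extra point, $f_i=0$. So only level $i$ contributes to (9), and it contributes at most
$$\frac{12AR^{2k+i}}t\cdot\frac{R^{-2k-i}}4=\frac{3A}t.$$
Lemma 1 gives $T\ge tk\beta_0/(6A)\ge c\,t\beta\log(1/\epsilon)/\log K$. ∎
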